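\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Rcal}{\mathcal R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Tracking a moving best arm with the L2 regularized softmax bandit:\\
optimal rate and quasi-polynomial cost in the number of arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The softmax policy gradient for the Multi Armed Bandit (MAB) adapts badly: one
change of the best arm can make its regret linear. We prove that an L2 penalty
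on the preferences (weight decay) is enough to remove this defect. Over $T$
rounds and $S$ phases with a fixed gap, the regret is of order $\sqrt{ST}$ up
to logarithms, which is optimal among all algorithms. We then determine the
cost of the number $k$ of arms. For non-degenerate rewards it is a factor
$k^{\Theta(\log k)}$, so that with constant parameters the rate
$T^{1/2+o(1)}$ holds when $\log k=o(\sqrt{\log T})$ and fails when $\log k$ is
of order $\sqrt{\log T}$. The sampling noise is essential: with exact gradients
the regret is already almost linear for $k$ of order $\log T$. The analysis
also covers vanishing regularization, heavy tailed rewards, for which L2
regularization provably outperforms entropy regularization, and REINFORCE in
changing Markov decision processes.
\end{abstract}

\section{Introduction}

Reinforcement learning agents are often trained on rewards that change over
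time, and they tend to lose the ability to adapt. L2 regularization is one of
the simplest remedies known empirically \cite{dohare,kumar}. We ask what this
remedy achieves in the basic model for policy gradient methods, the softmax
Multi Armed Bandit of \cite{sutton} (Sect.~2.8).

Our starting point is the work of Ani\c ta and Turinici \cite{at26}, who study
this algorithm with a vanishing L2 penalty on the preference vector. In their
experiments the penalty speeds up the recovery from a biased policy, also with
many arms or heavy tailed rewards, while an entropy bonus helps little. They
motivate these tests by bandits whose means shift in time. Their theory treats
fixed means, and its convergence to the best arm rests on the assumption that
the probability of that arm stays above a positive constant. After a change of
the best arm, this probability is precisely what is very small.

We analyze the same update without that assumption and with moving means. Take
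$T$ rounds split into $S$ phases, $k$ arms, a fixed gap, and bounded,
non-degenerate rewards (for instance Bernoulli). Our main result is that, with
a constant learning rate and the penalty $\gamma=\sqrt{S/T}$,
\begin{equation}\label{eq:main}
 \text{regret}\ \le\ k^{C\log k}\,\sqrt{ST}\,\log^3(eT/S).
\end{equation}
No algorithm improves the factor $\sqrt{ST}$. No choice of a constant penalty
and of a constant learning rate in $(0,1]$ improves the factor $k^{C\log k}$,
except for the value of $C$. The bound needs both the penalty and the sampling
noise. Without the penalty the regret is linear for two arms. Without the noise
it is almost linear for $k\simeq150\log T$ arms.

Earlier work is discussed below and the model is given in
Section~\ref{sec:model}. Section~\ref{sec:results} states the upper and lower
bounds. Section~\ref{sec:useful} compares with unregularized and entropy
regularized updates and treats heavy tails and Markov decision processes (MDP).
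Section~\ref{sec:summary} concludes, and the proofs are in the Appendix.

\subsection{Brief literature review}

For fixed means, Mei et al.\ proved that the unregularized softmax policy
gradient converges, first with exact gradients \cite{mei20} and then with
sampled bounded rewards \cite{mei23,mei24}. Baudry et al.\ \cite{baudry} showed
that the expected regret is logarithmic or polynomial depending on the learning
rate. Lattimore \cite{lat1,lat2} obtained polylogarithmic regret for $k$ arms,
with a learning rate tuned to the gap and the horizon. His proof starts from
the uniform policy and shows that the best arm never falls far behind, so it
does not apply after a change. That a saturated softmax policy reacts slowly is
well known \cite{hennes,garg}. The proposed cures modify the gradient
\cite{hennes,garg,meiosband} or add a log-barrier. For the latter, Cesani et
al.\ \cite{cesani} prove an $O(\epsilon^{-5})$ sample complexity for the
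average iterate, with fixed means.

For the L2 penalty, convergence is proved in \cite{at24} when the penalty is
large enough to make the objective concave, and \cite{at26} is the closest work
to ours. Neither bounds the regret for moving means.

Algorithms designed for switching bandits are well understood. Exp3.S
\cite{auer} has regret $\sqrt{kST}$ up to logarithms, without any gap, and the
knowledge of $S$ can be removed \cite{abbasi}. Garivier and Moulines \cite{gm}
analyze discounted and sliding window UCB, and show that $\sqrt T$ is
unavoidable even for a fixed gap. Dynamic regret bounds for policy optimization
\cite{fei,jali} concern mirror descent or natural gradient methods with
restarts. Robust estimators for heavy tailed bandits go back to \cite{bubeck}.
Our object is the plain gradient update, with no importance weights, restarts
or robust estimators. We know of no earlier sublinear dynamic regret bound for
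it.

Two tools are borrowed. The potential $e^{-H(a)}$, together with the
conservation of $\sum_aH(a)$, is used in \cite{lat1,lat2} to bound the
preferences from below. The odds against the best arm serve as a potential for
two arms in \cite{baudry,lat1}.

\section{The L2 regularized softmax policy gradient with moving means}
\label{sec:model}

There are $k\ge2$ arms, indexed by $[k]=\{1,\dots,k\}$. A preference vector
$H\in\R^k$ defines the distribution $\Pi_H(a)=e^{H(a)}/\sum_be^{H(b)}$. Let
$\Fcal_t$ be the information available before round $t=0,1,\dots$ Given
$\Fcal_t$, the arm $A_t$ is drawn from $\pi_t=\Pi_{H_t}$ and a reward $R_t$ is
received. The means
\[
 q_t(a)=\E[R_t\mid\Fcal_t,A_t=a]
\]
may depend on $t$ and on the past. With an $\Fcal_t$-measurable baseline
$\bar R_t$ and $Y_t=R_t-\bar R_t$, the update of \cite{at26} is
\begin{equation}\label{eq:update}
 H_{t+1}=H_t+\rho_t\big[Y_t(\one_{A_t}-\pi_t)-\gamma_tH_t\big],
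\end{equation}
where $\one_a$ is the $a$-th coordinate vector. The initial vector $H_0$, the
learning rates $\rho_t>0$ and the penalties $\gamma_t\ge0$ are deterministic,
and we always take $\eta_t:=\rho_t\gamma_t\le1/2$. Subtracting from $H_0$ the
mean of its coordinates changes no $\pi_t$. We therefore assume
$\sum_aH_0(a)=0$, and then $\sum_aH_t(a)=0$ for all $t$.

Performance is measured by the dynamic regret
\[
 \Rcal_T=\sum_{t<T}\E\Big[\max_aq_t(a)-\langle q_t,\pi_t\rangle\Big].
\]
Fix $\Delta\in(0,1]$. We say that an arm $a^*$ \emph{leads} at round $t$ if
$q_t(a^*)\ge q_t(a)+\Delta$ for all $a\ne a^*$. Each statement specifies which
of the following hypotheses it uses.
\begin{description}
\item[Hyp-$p$] ($1<p\le\infty$): $\E[|Y_t|^p\mid\Fcal_t,A_t]\le1$ for all $t$.
For $p=\infty$ this means $|Y_t|\le1$.
\item[Hyp-$S$] ($1\le S\le T$): the rounds $0,\dots,T-1$ are split into at most
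$S$ deterministic intervals, called phases, and on each phase one given arm
leads at every round.
\item[Hyp-$\delta$] ($0<\delta\le1$): on each phase $q_t$ is a constant vector,
and $\Pb(Y_t\ge\delta\mid\Fcal_t,A_t)\ge\delta$.
\end{description}
Rewards in $[0,1]$ satisfy Hyp-$\infty$ with the usual running mean as
baseline, or with no baseline. Rewards with bounded $p$-th moments satisfy
Hyp-$p$, after a change of units, for any bounded baseline. Hyp-$S$ counts only
changes of the best arm. Within a phase the means may vary adversarially and
the other arms may be tied. Hyp-$\delta$ is used only in
Theorem~\ref{thm:many}. Its second part holds for Bernoulli rewards with means
at least $\delta$ and a baseline in $[0,1-\delta]$, and for rewards in
$[\delta,1]$ with no baseline.

Unless stated otherwise, $c,C,C_0,\dots$ are positive constants that depend
only on $p$, $\Delta$ and, under Hyp-$\delta$, on $\delta$. They do not depend
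on $k$. The values of $c$ and $C$ may change from line to line. We set
\[
 p'=\min(p,2),\qquad \rho_*=\tfrac12\,(\Delta^2/500)^{1/(p'-1)},
\]
so that $\rho_*=\Delta^2/1000$ for $p\ge2$.

\section{Theoretical tracking results}\label{sec:results}

\subsection{The optimal rate}

The first result says that the algorithm forgets its past. It makes no
assumption on which arm was best before time $s$, or on the policy at time $s$.

\begin{proposition}\label{prop:forget}
Assume Hyp-$p$ and let $(\gamma_u)$ be positive and nonincreasing. There are
constants $C_0\ge1$ and $C$ with the following property. Let $s\le t$, and
suppose that $\gamma_s\le e^{-C_0k}$ and $\gamma_s\|H_0\|_\infty\le1$. Suppose
also that at every round $u\in[s,t)$ the arm $a^*$ leads, $\rho_u\le\rho_*$
and, if $p<\infty$, $\rho_u^{p-1}\le\gamma_u$. Then, with $L=\log(1/\gamma_t)$,
\begin{equation}\label{eq:forget}
 \E[1-\pi_t(a^*)]\le
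 2\exp\Big(-\frac1{8L}\sum_{u=s}^{t-1}\rho_u\gamma_u\Big)+C\gamma_sL^3 .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:forget}.\end{proof}

Up to logarithms, the penalty costs $\gamma$ per round and erases the past in
$1/(\rho\gamma)$ rounds. Balancing the two effects gives the regret bounds.

\begin{theorem}\label{thm:track}
Assume Hyp-$p$ and Hyp-$S$.
\begin{enumerate}
\item Let $p=\infty$, $H_0=0$, $\rho_t=\rho_*$ and
$\gamma_t=\gamma=\sqrt{S/T}$. Then
\[
 \Rcal_T\le C\sqrt{ST}\,\log^3(eT/S)+Se^{Ck},
\]
and the last term can be dropped if $\gamma\le e^{-C_0k}$.
\item Let $p<\infty$, $\omega=\frac{p-1}{2p-1}$, $H_0=0$,
$\gamma_t=\gamma=(S/T)^\omega$ and $\rho_t=\rho_*\gamma^{1/(p-1)}$. Then
\[
 \Rcal_T\le CS^\omega T^{1-\omega}\log^3(eT/S)+Se^{Ck}.
\]
\item Let $p=\infty$, $\rho_t=1/\log(t+8)$ and $\gamma_t=1/\sqrt{t+1}$, a
choice that uses none of $S,T,\Delta,k$. For any $H_0$ there is
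$C'=C'(k,\Delta,H_0)$ such that $\Rcal_T\le CS\sqrt T\log^3T+C'$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:track}.\end{proof}

\begin{remark}\label{rem:optimal}
For $S\ge2$ the rate $\sqrt{ST}$ is optimal among all algorithms, even with
$k=2$ and $\Delta=\delta=1/4$. We recall the argument, which is essentially
that of \cite{gm}. Arm 1 pays $1/2$ and arm 2 pays $1/4$. Take
$\lfloor S/2\rfloor$ blocks of length $n\simeq2T/S$. In each block,
independently and with probability $1/2$, raise the payment of arm 2 to $3/4$
from a uniform time until the end of the block. Consider a deterministic
strategy that would pull arm 2 exactly $j$ times in an unchanged block. It
loses $j/4$ if there is no change. Its other pulls form at most $j+1$ runs, so
it loses on average at least $(n-j)^2/(8n(j+1))$ if there is a change. Each
block thus costs at least $c\sqrt n$.
\end{remark}

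\subsection{Many arms}

Theorem~\ref{thm:track} is informative only when the phases are exponentially
long in $k$. For the exact gradient this restriction is real, as
Theorem~\ref{thm:lower} shows. Our main result is that the sampled algorithm
overcomes it.

\begin{theorem}\label{thm:many}
Assume Hyp-$\infty$, Hyp-$S$ and Hyp-$\delta$. Let $H_0=0$, $\rho_t=\rho_*$ and
$\gamma_t=\sqrt{S/T}$. Then, for all $k$, $S$ and $T$,
\[
 \Rcal_T\le k^{C\log k}\,\sqrt{ST}\,\log^3(eT/S).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:many}.\end{proof}

For the converse we use Bernoulli rewards with no baseline and means
\begin{equation}\label{eq:instance}
 q_t=\big(\tfrac12,\tfrac14,\tfrac14,\dots,\tfrac14\big)\ \text{ for }t<t_0,
 \qquad
 q_t=\big(\tfrac12,\tfrac34,\tfrac14,\dots,\tfrac14\big)\ \text{ for }t\ge t_0 .
\end{equation}
Here $0\le t_0\le T$, and $t_0=T$ means that there is no change. These
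instances satisfy the hypotheses of Theorem~\ref{thm:many} with $S=2$ and
$\Delta=\delta=1/4$.

\begin{theorem}\label{thm:lower}
Consider the instances \eqref{eq:instance} with $H_0=0$. The following bounds
hold for all large $T$, uniformly over constant parameters $0<\rho\le1$ and
$0\le\gamma\le1/(2\rho)$.
\begin{enumerate}
\item For every $\beta>0$ there is $c=c(\beta)>0$ such that, with
$k=\lceil\exp(\beta\sqrt{\log T})\rceil$ arms, the algorithm \eqref{eq:update}
has $\max_{t_0}\Rcal_T\ge T^{1/2+c}$. In particular
$\max_{t_0}\Rcal_T\ge k^{c'\log k}\sqrt T$ for some $c'=c'(\beta)>0$.
\item With $k=\lceil150\log T\rceil$ arms, the exact gradient algorithm, in
which $Y_t(\one_{A_t}-\pi_t)$ is replaced by its conditional mean, has
$\max_{t_0}\Rcal_T\ge T/\log^2T$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Thus $\log k\asymp\sqrt{\log T}$ is the threshold for regret $T^{1/2+o(1)}$. On
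the instances of item 2, the sampled gradient has regret $T^{1/2+o(1)}$ and the
exact gradient has regret $T^{1-o(1)}$.

\begin{remark}
The following heuristic explains the exponent. Suppose that the policy is
concentrated on a former best arm. The penalty keeps some exploration alive,
but the new best arm receives only a share $1/k$ of it. For large $k$ its
average gain is cancelled by the penalty, and the exact gradient is trapped. A
sampled reward, in contrast, multiplies this share by a constant factor. If
about $\log k$ consecutive exploratory pulls go to the best arm and succeed,
the share becomes of order one and the drift does the rest. Such a streak has
probability about $\prod_{i\le\log k}(e^i/k)=k^{-\Theta(\log k)}$.
\end{remark}

\section{Usefulness and robustness of the L2 regularization}\label{sec:useful}

\subsection{Comparison with the unregularized algorithm}

The next statement is a quantitative form of the slow adaptation observed in
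\cite{hennes,garg}.

\begin{proposition}\label{prop:none}
Let $k=2$, $H_0=0$, $\gamma_t=0$, $\bar R_t=0$, and let $(\rho_t)$ be any
nonincreasing sequence. Let the rewards be $(1,0)$ before round
$\lfloor T/2\rfloor$ and $(0,1)$ from then on. Then $\Rcal_T\ge cT$ for
$T\ge100$, where $c>0$ is an absolute constant.
\end{proposition}
\begin{proof}See Appendix~\ref{app:compare}.\end{proof}

\subsection{Heavy tailed rewards}

With heavy tails, forgetting matters even when the means are fixed, because one
outlier can saturate the policy. This gives a rigorous counterpart to the
Student-$t$ experiments of \cite{at26}, for different schedules.

\begin{proposition}\label{prop:heavy}
\leavevmode
\begin{enumerate}
\item Assume Hyp-$p$ with $p<\infty$ and that one arm leads at all rounds. Let
$(\gamma_t)$ be nonincreasing, with $\rho_t=t^{-1/p}$ and
$\gamma_t=t^{1/p-1}\log^3t$ for large $t$. Then, for any $k$ and $H_0$,
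$\Rcal_T=O(T^{1/p}\log^6T)$ as $T\to\infty$.
\item Take two arms with distinct fixed means and additive Student-$t$ noise,
of any fixed scale, with $\nu>1$ degrees of freedom. Let $H_0=0$ and
$\gamma_t=0$, and add an entropy bonus by using
$Y_t=R_t-\tau_t\log\pi_t(A_t)$. For any bounded deterministic sequences
$\rho_t>0$ and $\tau_t\ge0$, $\Rcal_T=\Omega(T/\log^\nu T)$ as $T\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:compare}.\end{proof}

After a change of units, item 1 applies to the rewards of item 2 for every
$p\in(1,\nu)$.

\subsection{Markov decision processes}

Since Proposition~\ref{prop:forget} allows the means to depend on the past, its
proof applies to each state of an MDP. Consider an episodic MDP whose finitely
many states are arranged in $n$ layers, with transitions from each layer to the
next and $k$ actions per state. Rewards are nonnegative and their sum over an
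episode is at most $1$. We assume exploring starts: every state is the initial
state with probability at least $d_0>0$.

REINFORCE with L2 regularization keeps one preference vector per state $x$,
initially zero. After each episode it applies \eqref{eq:update} at every state.
There $Y_t$ is the return collected from $x$ onwards if $x$ was visited, and
$Y_t=0$ otherwise.

\begin{proposition}\label{prop:mdp}
Let $T$ episodes be split into $S$ deterministic phases. On each phase, let the
rewards and transitions be fixed, and let the optimal action at each state
exceed all the others by $\Delta$ in optimal $Q$-value. Take
$\rho=(d_0\Delta/2)^2/1000$ and $\gamma=\sqrt{S/T}$. The expected regret
against the optimal policy of each phase is then at most
$C\sqrt{ST}\log^4(eT/S)$, where $C$ depends only on $k$, $\Delta$, $d_0$ and
the number of states.
\end{proposition}
\begin{proof}See Appendix~\ref{app:mdp}.\end{proof}

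\section{Summary and discussion}\label{sec:summary}

An L2 penalty makes the softmax policy gradient rate optimal for switching
bandits with a fixed gap. The algorithm need not be told when the changes
occur, and no assumption on its trajectory is made. For few arms, the drift
created by the penalty is enough to leave a wrong arm. For many arms, the
escape relies on rare streaks of samples, and its cost is $k^{\Theta(\log k)}$
instead of exponential.

The results have limits. The constants depend on the gap, and
Theorem~\ref{thm:lower} shows that the dependence on $k$ is worse than that of
Exp3.S. That lower bound concerns constant parameters with $\rho\le1$. We do
not claim that the exponents for $p<\infty$ are optimal. Finally, we do not
know whether Theorem~\ref{thm:many} remains true when the means vary
adversarially within a phase.

\appendix
\section{Appendix: proofs}

\subsection{One step estimates}\label{app:step}

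In one step computations we omit the index $t$, write $H_a$ for $H(a)$ and
$H^+$ for $H_{t+1}$, and take expectations given $\Fcal_t$. The subscript $*$
stands for $a^*$. We write \eqref{eq:update} as a gradient step followed by a
contraction:
\[
 H^+=(1-\eta)(H+\xi),\qquad \xi=rY(\one_A-\pi),\qquad
 r=\frac\rho{1-\eta}\in[\rho,2\rho].
\]
Let $\alpha_a=q_a-\langle q,\pi\rangle$ and $X=2r|Y|(1-\pi_A)$. Under Hyp-$p$
any two means differ by at most $2$. Moreover
$\E[1-\pi_A]=1-\|\pi\|_2^2\le2(1-\pi_b)$ for every arm $b$. Hence, for all arms
$a,b$ and all finite $j\in[1,p]$,
\begin{equation}\label{eq:moments}
 \E\xi_a=r\pi_a\alpha_a,\quad |\alpha_a|\le2(1-\pi_a),\quad
 |\xi_a|\le X/2,\quad \E X^j\le2(2r)^j(1-\pi_b).
\end{equation}
Set $\epsilon=\Delta^2/5$, $M=8k/\epsilon$, $F_0=\Delta/2$, $\mu=1-\pi_*$,
$Z=\sum_ae^{H_a}$ and
\[
 \Phi(H)=\sum_ae^{-H_a}+Me^{-H_*},\qquad
 U(H)=1+\log\frac{\Phi(H)}k,\qquad
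 F(H)=\sum_{a\ne*}e^{H_a-H_*}=\frac\mu{1-\mu}.
\]
Since $\sum_aH_a=0$, we have $Z\ge k$ and $U\ge1$. The function $U$ is convex
and $1$-Lipschitz for $\|\cdot\|_\infty$, and $U(0)=1+\log(1+8/\epsilon)$ does
not depend on $k$. We will use the implications
\begin{equation}\label{eq:small}
 F\ge F_0/2\ \Longrightarrow\ \mu\ge\Delta/5,\qquad\qquad
 \rho\le\rho_*\ \Longrightarrow\ r\le r^{p'-1}\le\epsilon/100 .
\end{equation}
Let $\hat Y=Y\one_{\{r|Y|\le1\}}$ and $\hat\xi=r\hat Y(\one_A-\pi)$. If
$p=\infty$ and $\rho\le\rho_*$, then $\hat\xi=\xi$, and the quantities
$\rho^{p-1}$, $r^{p-1}$ and $r^p$ below are read as $0$.

\begin{lemma}[far from the best arm]\label{lem:far}
Assume Hyp-$p$ and $\rho\le\rho_*$. For every arm $a$,
\begin{equation}\label{eq:exp}
 \E e^{-H_a-\hat\xi_a}\le e^{-H_a}+\frac rZ\Big(\frac\epsilon2-\alpha_a\Big).
\end{equation}
If $a^*$ leads and $F\ge F_0/2$, then $\alpha_*\ge\epsilon$ and
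\begin{equation}\label{eq:Phi}
 \E\Phi(H+\hat\xi)\le\Phi(H)-rk/Z .
\end{equation}
If in addition $\rho^{p-1}\le\gamma\le e^{-C_0k}$, with $C_0$ large enough,
then $\E U(H^+)\le(1-\eta/2)U(H)$.
\end{lemma}

\begin{proof}
Hyp-$p$ gives $\E[|Y-\hat Y|\mid A]\le r^{p-1}$ and
$r\E[\hat Y^2\mid A]\le r^{p'-1}$. The variable $\one_{\{A=a\}}-\pi_a$ has first
absolute moment at most $2\pi_a$ and second moment at most $\pi_a$. As
$e^{-x}\le1-x+x^2$ on $[-1,1]$,
\[
 \E e^{-\hat\xi_a}\le1-r\pi_a\alpha_a+3r^{p'}\pi_a .
\]
Multiplying by $e^{-H_a}$ and using $e^{-H_a}\pi_a=1/Z$ and \eqref{eq:small}
gives \eqref{eq:exp}. If $a^*$ leads and $F\ge F_0/2$, then
$\alpha_*\ge\Delta\mu\ge\epsilon$. Summing \eqref{eq:exp} bounds the mean
increment of $\Phi$ by $(r/Z)(3k-M\epsilon/2)=-rk/Z$.

For the last claim, convexity gives $U(H^+)\le(1-\eta)U(H+\xi)+\eta U(0)$. Also
$\E\|\xi-\hat\xi\|_\infty\le r^p\le C\eta$. By \eqref{eq:Phi} and the concavity
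of the logarithm, there is a constant $K$ with
\[
 \E U(H^+)\le(1-\eta)U+K\eta-\frac{\rho k}{Z\Phi}.
\]
If $U\ge2K$ we are done. Otherwise $\Phi\le ke^{2K}$. By the
arithmetic--geometric mean inequality, every arm $b$ then satisfies
\[
 e^{H_b}=\prod_{a\ne b}e^{-H_a}\le\Big(\frac\Phi{k-1}\Big)^{k-1}
 \le(2e^{2K})^{k-1}.
\]
Hence $k/(Z\Phi)\ge k^{-1}(2e^{2K})^{-k}\ge K\gamma$ for $C_0$ large, and the
last term absorbs $K\eta$.
\end{proof}

\begin{lemma}[near the best arm]\label{lem:near}
Assume Hyp-$p$, $\rho\le\rho_*$, $0<\gamma\le1/k$ and $\rho^{p-1}\le\gamma$. If
$a^*$ leads and $F\le F_0$, then
\[
 \E\min\{F(H^+),F_0\}\le(1-\eta)F+C\eta\gamma\log^2(1/\gamma).
\]
\end{lemma}

\begin{proof}
Write $L=\log(1/\gamma)$. We have $2F/3\le\mu\le F$ and
$\Delta\mu\le\alpha_*\le2\mu\le\Delta$, so $\alpha_a\le0$ for $a\ne*$. Let
$D=\sum_{a\ne*}(\pi_a/\pi_*)(\xi_a-\xi_*)$. Then
\[
 |D|\le FX,\qquad \E D\le-r\mu\alpha_*\le-\tfrac49r\Delta F^2 .
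\]
Put $f=F(H+\xi)$. We use Jensen's inequality, then $k\le1/\gamma$, the weighted
arithmetic--geometric mean inequality and $3\eta L\le1$:
\[
 F(H^+)\le k^\eta f^{1-\eta}\le e^{3\eta L}f^{1-\eta}(\gamma^2)^\eta
 \le e^{3\eta L}(f+\eta\gamma^2)\le f+6\eta Lf+3\eta\gamma^2 .
\]
On $\{X\le1\}$ we have $f\le F+D+FX^{p'}$ and $f\le eF$. The event $\{X>1\}$ is
empty if $p=\infty$. If $p<\infty$, then on this event
$\min\{F(H^+),F_0\}\le1\le F+D+2X^p$, and $\E X^p\le C\eta F$ by
\eqref{eq:moments}. Finally $F\,\E X^{p'}\le8r^{p'}F^2\le r\Delta F^2/9$.
Altogether,
\[
 \E\min\{F(H^+),F_0\}-(1-\eta)F
 \le-\tfrac13\rho\Delta F^2+C\rho\gamma LF+3\eta\gamma^2 .
\]
The maximum of the right side over $F$ is at most $C\rho\gamma^2L^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:forget}}\label{app:forget}

We glue the two potentials together. With $L=\log(1/\gamma_t)$, define
\[
 g(x)=1+\min\Big\{1,\frac{\log x}{2L}\Big\},\qquad
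 \Psi=\min\Big\{\frac{2F}{F_0},\,g(U)\Big\}.
\]
Then $\mu\le\Psi\le2$. Consider a round $u\in[s,t)$.

If $\Psi=2F/F_0$, then $F\le F_0$. Since
$\Psi(H^+)\le(2/F_0)\min\{F(H^+),F_0\}$, Lemma~\ref{lem:near} gives
$\E\Psi(H^+)\le(1-\eta_u)\Psi+C\eta_u\gamma_sL^2$.

Otherwise $\Psi=g(U)$ and $F\ge F_0/2$. As $g$ is concave and nondecreasing,
Lemma~\ref{lem:far} gives
\[
 \E\Psi(H^+)\le g\big((1-\eta_u/2)U\big)
 \le\Psi-\frac{\eta_u}{4L}\one_{\{U\le e^{2L}\}} .
\]
Using $\Psi\le2$, we obtain in both cases
\begin{equation}\label{eq:Psi}
 \E[\Psi(H_{u+1})\mid\Fcal_u]\le\Big(1-\frac{\eta_u}{8L}\Big)\Psi(H_u)+\eta_uz_u,
 \qquad z_u=C\gamma_sL^2+\one_{\{U(H_u)>e^{2L}\}} .
\end{equation}

It remains to bound $\E z_u$. As in Lemma 3.1 of \cite{at26}, the update gives
\[
 \E\|H_{u+1}\|_\infty\le(1-\eta_u)\E\|H_u\|_\infty+\eta_u/\gamma_u .
\]
By induction $\E\|H_u\|_\infty\le1/\gamma_t$ for all $u\le t$. Since
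$U\le U(0)+\|H\|_\infty$ and $e^{2L}=\gamma_t^{-2}$, Markov's inequality gives
$\Pb(U(H_u)>e^{2L})\le C\gamma_t$. Hence $\E z_u\le C\gamma_sL^2$. Taking
expectations in \eqref{eq:Psi} and iterating from $\Psi(H_s)\le2$ proves
\eqref{eq:forget}.\qed

\subsection{Proof of Theorem~\ref{thm:track}}\label{app:track}

The regret of a round is at most $2\mu_t$. For items 1 and 2, put $\omega=1/2$
if $p=\infty$. If $\gamma>e^{-C_0k}$, then
$\Rcal_T\le2T=2S\gamma^{-1/\omega}\le Se^{Ck}$. Otherwise apply
\eqref{eq:forget} with $s$ the first round of the current phase, and sum over
$t$:
\[
 \Rcal_T\le C\Big(\frac{SL}{\rho\gamma}+T\gamma L^3\Big).
\]
The parameters were chosen so that $S/(\rho\gamma)=T\gamma/\rho_*$, which gives
both bounds.

For item 3, let $s_0$ be the first round of the phase containing $t$, and let
$s=\max\{s_0,\lceil t/2\rceil\}$. Proposition~\ref{prop:forget} applies once
$t$ exceeds a constant depending on $k$, $\Delta$ and $H_0$. It gives
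\[
 \E\mu_t\le2\exp\Big(-\frac{c(t-s_0)}{\sqrt T\log^2T}\Big)
 +2\exp\Big(-\frac{c\sqrt t}{\log^2t}\Big)+\frac{C\log^3t}{\sqrt t}.
\]
The three terms sum to at most $CS\sqrt T\log^2T$, $C$ and $C\sqrt T\log^3T$.
\qed

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

Here $\rho=\rho_*$ is a constant, $\gamma=\sqrt{S/T}$ and $L=\log(1/\gamma)$.
Set $B=7C_0k^2$. Choose $C_1$ so that $\gamma\le k^{-C_1}$ implies
\begin{equation}\label{eq:gammasmall}
 \gamma\le\min\{1/k,\,e^{-2}\},\qquad 4\eta B\le j:=\rho\delta\Delta/10 .
\end{equation}
If $\gamma>k^{-C_1}$, then $\Rcal_T\le2T\le2k^{C_1}\sqrt{ST}$. If
$\gamma\le e^{-C_0k}$, then Theorem~\ref{thm:track} applies. We may therefore
assume \eqref{eq:gammasmall} and $L\le C_0k$.

Cut the phases into at most $2S$ blocks in total, each of length at most
$\lceil\gamma^{-2}\rceil\le2\gamma^{-2}$. Since $S/\gamma=\sqrt{ST}$, it is
enough to bound the regret of one block by $k^{C\log k}/\gamma$.

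\medskip\noindent\textbf{Step 0: the preferences stay bounded.}
By \eqref{eq:exp} and $e^{-(1-\eta)x}\le(1-\eta)e^{-x}+\eta$, at every round
\[
 \E e^{-H_a^+}\le(1-\eta)e^{-H_a}+\eta(1+3/\gamma).
\]
Thus $\E e^{-H_t(a)}\le4/\gamma$ for all $t$. Since
$\|H\|_\infty\le k\max_a(-H_a)$ and $B\ge7kL$, we get
$\Pb(\|H_t\|_\infty>B)\le4k\gamma^6\le4\gamma^5$. Let $\tau$ be the first time
in the block with $\|H_t\|_\infty>B$, or the first time after the block if
there is none. By a union bound, the rounds of the block from $\tau$ on
contribute at most $C$ to the regret.

Call a time $t$ \emph{terminal} if $t\ge\tau$ or $F(H_t)\le F_0/2$. At a
non-terminal time we have $\|H\|_\infty\le B$, $\mu\ge\Delta/5$ and
$\alpha_*\ge\epsilon$, and \eqref{eq:Phi} holds. Steps 1 and 2 prove the
following claim.
\begin{quote}
\emph{From any stopping time in the block, the conditional expected wait until
a terminal time is at most $k^{C\log k}/\gamma$.}
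\end{quote}
All stopping times below are bounded by $\tau$, so optional stopping applies.

\medskip\noindent\textbf{Step 1: the best arm gets a polynomial share of the
exploration.}
Let $m=1-\pi_*-\max_{b\ne*}\pi_b$. Start from a non-terminal stopping time. Let
$\sigma$ be the number of rounds until the time is terminal or
\begin{equation}\label{eq:launch}
 \pi_*\ge(m+\gamma)/N,
\end{equation}
where $N\le k^C$ is fixed below. We show that $\E\sigma\le CB/\gamma$. Sums in
this step run over these $\sigma$ rounds, and $\E\sigma$ and $\E\sum$ are
conditional on the past at the starting time.

We first show that $m$ is small on average. Let
$\chi=1-\|\pi\|_2^2\ge1-\max_a\pi_a\ge m$, and define
\[
 V(H)=\|H\|_2^2+\frac{4B^2}{r\delta^3}\langle q,H\rangle ,
\]
where $q$ is the constant mean vector of the block. By Hyp-$\delta$,
$\E\|\xi\|_2^2\ge r^2\delta^3\chi$. By \eqref{eq:moments},
$\E\langle q,\xi\rangle=r\Var_\pi(q)$ and
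$\E\langle H,\xi\rangle=r\Cov_\pi(H,q)$. Also
$\Var_\pi(H)=\frac12\sum_{a\ne b}\pi_a\pi_b(H_a-H_b)^2\le2B^2\chi$. The
Cauchy--Schwarz inequality and $2xy\le x^2+y^2$ give
\[
 \E V(H+\xi)-V(H)\ge
 r^2\delta^3\chi-2rB\sqrt{2\chi\Var_\pi(q)}+\frac{4B^2}{\delta^3}\Var_\pi(q)
 \ge\frac{r^2\delta^3}2\,m .
\]
On zero-sum vectors with $\|H\|_\infty\le B+1$, both terms of $V$ are at most
$CkB^3$ in absolute value. The contraction thus changes $V$ by at most
$C\eta kB^3$. Optional stopping gives a constant $C_2\ge1$ with
\begin{equation}\label{eq:summ}
 \E\sum(m+\gamma)\le C_2kB^3(1+\gamma\E\sigma).
\end{equation}

We next show that $\pi_*$ is not too small on average. Let
$\varphi(x)=e^{-x}-1+x\ge0$ and
\[
 G(H)=\sum_a\varphi(H_a)+M\varphi(H_*)=\Phi(H)+MH_*-k-M .
\]
This function is convex and $G(0)=0$, so $G(H^+)\le(1-\eta)G(H+\xi)$. By
\eqref{eq:Phi} and \eqref{eq:moments},
\[
 \E G(H^+)\le G-\eta G-\rho k/Z+2M\rho\pi_* .
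\]
We have $\eta G+\rho k/Z\ge\eta(1+G)/2$. This is clear if $G\ge1$. If $G<1$,
then $\max_aH_a\le2$, hence $k/Z\ge e^{-2}\ge\gamma$, and it holds again. By
concavity of the logarithm,
\[
 \E\log(1+G(H^+))\le\log(1+G)-\eta/2+2M\rho\pi_* .
\]
At the starting time $\log(1+G)\le CB$. Since \eqref{eq:launch} fails during
the $\sigma$ rounds, optional stopping and \eqref{eq:summ} give
\[
 \frac\gamma2\E\sigma\le CB+2M\,\E\sum\pi_*
 \le CB+\frac{2MC_2kB^3}N(1+\gamma\E\sigma).
\]
With $N=8MC_2kB^3\le k^C$ we obtain $\E\sigma\le CB/\gamma$.

\medskip\noindent\textbf{Step 2: from this share, the best arm takes over with
probability at least $k^{-C\log k}$.}
Suppose that \eqref{eq:launch} holds at a non-terminal stopping time. Let $b$
be a most probable arm other than $a^*$ at that time. We keep $b$ fixed and
define, from then on,
\[
 m=1-\pi_*-\pi_b,\qquad w=m+\gamma\pi_b,\qquad
 y=\log\frac{\pi_*}w=H_*-\log\Big(\gamma e^{H_b}+\sum_{a\ne*,b}e^{H_a}\Big).
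\]
Initially $y\ge-\log N$. An \emph{attempt} lasts until the time is terminal or
$y<-\log N-1$. In the second case we say that it fails. During the attempt
$w\ge\gamma\mu\ge\gamma\Delta/5$, and so $y\le CB$.

Let $D=y(H^+)-y(H)$. As $y$ is $2$-Lipschitz for $\|\cdot\|_\infty$, the
contraction changes it by at most $4\eta B$. Therefore
\begin{equation}\label{eq:D}
 \Big|D+\log\sum_{a\ne*}\lambda_ae^{\xi_a-\xi_*}\Big|\le4\eta B\le j,
\end{equation}
where $\lambda_b=\gamma\pi_b/w$ and $\lambda_a=\pi_a/w$ for $a\ne*,b$ form a
probability vector. In particular $|D|\le1$. We draw two consequences.

First, $\pi_a\alpha_a\le2m$ for all $a\ne*$. For $a=b$ this follows from
$\sum_a\pi_a\alpha_a=0$ and $\alpha_*\ge0$. Using $-\log x\ge1-x$,
$e^x\le1+x+x^2$ on $[-1,1]$, and $\E X^2\le8r^2(\pi_*+m)$, we get
\begin{equation}\label{eq:ED}
 \E D\ge r\epsilon\pi_*-2rm-8r^2(\pi_*+m)-4\eta B\ge c_3\pi_*-C_3Bw,
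\end{equation}
with constants $c_3\le1\le C_3$. The last inequality uses $8r\le\epsilon/2$,
$m\le w$ and $\gamma\le5w/\Delta$.

Second, if $A=a^*$ and $Y\ge\delta$, then $\xi_a-\xi_*\le-r\delta\mu\le-2j$ for
all $a\ne*$. By \eqref{eq:D} and Hyp-$\delta$,
\begin{equation}\label{eq:jump}
 \Pb(D\ge j)\ge\delta\pi_* .
\end{equation}

Let $y_1=\log(2C_3B/c_3)$. Since $B\le N$, we can choose $\theta\in[1,C\log N]$
such that
\[
 \Gamma:=\frac{e^{\theta j}-1-\theta j}\theta\ \ge\ \frac{2eC_3BN}\delta .
\]
Define
\[
 f(x)=\int_{-\infty}^x\min\{1,e^{\theta(u-y_1-1)}\}\,du .
\]
This function is convex and increasing, and $0\le f(x)\le1+\max\{x,0\}$. We
show that, during the attempt,
\begin{equation}\label{eq:sub}
 \E f(y+D)-f(y)\ge f'(y)\,w .
\end{equation}
If $y\ge y_1$, then $c_3\pi_*\ge2C_3Bw$, and \eqref{eq:sub} follows from
convexity and \eqref{eq:ED}. Suppose that $y<y_1$. The remainder
$f(y+D)-f(y)-f'(y)D$ is nonnegative. It is nondecreasing in $D\ge0$ and equals
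$f'(y)\Gamma$ at $D=j$. Also $\pi_*=e^yw\ge w/(eN)$. By \eqref{eq:ED} and
\eqref{eq:jump},
\[
 \E f(y+D)-f(y)\ge f'(y)\Big(\frac{\delta\Gamma}{eN}-C_3B\Big)w\ge f'(y)\,w .
\]

Set
\[
 Q=\frac1{f'(-\log N-1)}=e^{\theta(y_1+\log N+2)}\le k^{C\log k}.
\]
Up to and including the end of the attempt, $f(y)$ lies in $[0,CB]$. By
\eqref{eq:sub} its drift is at least $\gamma\Delta/(5Q)$. Hence the expected
length of the attempt is at most $CBQ/\gamma$. Optional stopping also gives
\[
 f(-\log N)\le f(-\log N-1)+CB\,\Pb(\text{the attempt does not fail}),
\]
so this probability is at least $1/(CBQ)$.

After a failure we return to Step 1. All the bounds are conditional on the
past. The expected number of cycles is thus at most $CBQ$, and each cycle has
conditional expected length at most $CBQ/\gamma$. This proves the claim.

\medskip\noindent\textbf{Step 3: the best arm is rarely lost.}
Split the rounds of the block before $\tau$ into alternating \emph{waits} and
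\emph{stays}, beginning with a possibly empty wait. A wait ends when
$F\le F_0/2$ and a stay ends when $F>F_0$. Let $I$ be the number of stays that
end in this way. Over each of them $\min\{F,F_0\}$ increases by at least
$F_0/2$. Over a last stay interrupted by $\tau$, it decreases by at most
$F_0/2$. Whether round $t$ belongs to a stay is $\Fcal_t$-measurable, so we can
sum Lemma~\ref{lem:near} over these rounds:
\[
 \frac{F_0}2(\E I-1)+\eta\,\E\sum_{\text{stays}}F(H_t)
 \le C\eta\gamma L^2\cdot2\gamma^{-2}\le CL^2 .
\]
Since $\mu\le F$, the stays contribute at most $CL^2/\gamma$ to the regret.
There are at most $I+1$ waits and $\E I\le CL^2$. By the claim, the waits
contribute at most $CL^2k^{C\log k}/\gamma$. As $L\le C_0k$, the regret of the
block is at most $k^{C\log k}/\gamma$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We need an a priori bound on the preferences that is much smaller than $k$.

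\begin{lemma}\label{lem:height}
Let $H_0=0$, $|Y_t|\le1$, $\rho\le1$ and $k\le T$. With probability at least
$1-T^{-2}$,
\[
 \max_{t\le T}\|H_t\|_\infty\le B:=(4\log T+6)(1+\log k).
\]
\end{lemma}

\begin{proof}
Let $\ell=4\log T$. Call an arm active if its preference is within $\ell$ of
the largest one. With probability at least $1-Tke^{-\ell}\ge1-T^{-2}$, only
active arms are pulled before $T$. We work on this event.

Let $h_1\ge\dots\ge h_k$ be the ordered preferences, $s_i=h_1+\dots+h_i\ge0$,
and $P_i=\max_{t\le T}s_i/i$. Then $P_k=0$. Fix $i<k$. In any round $s_i$
increases by at most $1$. We distinguish two cases.

If $h_{i+1}<h_1-\ell-4$, then after the round every previously active arm is
still among the $i$ largest. Indeed the contraction at most halves the
differences, and the term $\rho Y(\one_A-\pi)$ moves each coordinate by at most
$1$. The sum of $\one_A-\pi$ over a set containing all the active arms lies in
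$[0,ke^{-\ell}]$. So $s_i$ increases by at most $1/T$.

If $h_{i+1}\ge h_1-\ell-4$, then $s_{i+1}\ge s_i(1+1/i)-\ell-4$. Hence
$s_i/i\le P_{i+1}+(\ell+4)/i$.

The second case holds at time $0$. Going back to the last time at which it held
gives $P_i\le P_{i+1}+(\ell+6)/i$. Thus $h_1\le P_1\le B$ and
$-h_k=s_{k-1}\le\ell+6$.
\end{proof}

In the rest of this subsection $\mu=1-\pi(1)$ and $h=H(1)$, and $T$ is large.
If $\mu\le1/2$, then $h\ge\log(Z/2)\ge\log(k/2)\ge1$. Before the change, the
regret of a round is $\mu/4$. After the change,
\begin{equation}\label{eq:after}
 \alpha_1=\mu/4-\pi_2/2,\qquad 0\le\alpha_2\le\tfrac12,\qquad
 -\tfrac12\le\alpha_a\le0\quad(a\ge3),
\end{equation}
and a round with $\mu\le1/2$ costs at least $1/8$.

\medskip\noindent\textbf{Proof of item 1.}
Let $\lambda=1/400$ and fix $c>0$ with $3c<\min\{\lambda/4,\beta^2/70\}$. Note
that $k=T^{o(1)}$, and that $B=k^{o(1)}$ for the $B$ of
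Lemma~\ref{lem:height}. We may assume that $\Rcal_T\le T^{1/2+c}$ on the
instance without change.

\emph{The penalty is small.} On that instance,
$\E h_{t+1}=(1-\eta)\E h_t+\rho\E[\pi_t(1)\mu_t/4]$. Hence $\E h_T\ge0$, and
summing gives
\begin{equation}\label{eq:bias}
 \gamma\sum_{t<T}\E h_t\le\Rcal_T .
\end{equation}
We have $|h_t|\le T$, so Lemma~\ref{lem:height} gives
$\E h_t\ge1-2(B+1)\E\mu_t-2/T$. Since $\sum_t\E\mu_t\le4T^{1/2+c}$, the sum in
\eqref{eq:bias} is at least $T/2$. Thus $\gamma\le2T^{c-1/2}$. With
$n=\lceil T^{1/2+2c}\rceil$ we have $n\gamma\le4T^{3c}$.

\emph{Choice of the change time.} There is $t_0\le T/2$ with
$\E\mu_{t_0}\le8T^{c-1/2}$. So $\mu_{t_0}\le T^{-1/4}$ with probability at
least $1/2$. In that case $h_{t_0}>0$, and some arm $a\ge2$ has a negative
preference. By the symmetry of these arms, the event
\[
 E=\{\mu_{t_0}\le T^{-1/4},\ H_{t_0}(2)\le0\}
\]
has probability at least $1/(2k)$. From now on we consider the instance that
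changes at $t_0$, for which $E$ has the same probability.

Let $\sigma$ be the first time $t\ge t_0$ at which $\mu>1/2$, or
$H(2)>\frac14\log k$, or $\|H\|_\infty>B$, or $t=t_0+n$. For $t_0\le t<\sigma$,
Jensen's inequality gives $\sum_{a\ge2}e^{H_a}\ge(k-1)e^{-h/(k-1)}\ge k/2$.
Together with \eqref{eq:after} this yields
\begin{equation}\label{eq:trap}
 \pi_2\le2k^{-3/4}\mu,\qquad \E\xi_1\ge r\mu/10,\qquad
 \E\xi_a\le r\pi_2\quad(a\ge2).
\end{equation}

\emph{Arm 1 stays dominant.} Let $J=\sum_{a\ge2}e^{\lambda(H_a-h)}$. By
\eqref{eq:moments}, \eqref{eq:trap} and $r\le2$, for $a\ge2$,
\[
 \E e^{\lambda(\xi_a-\xi_1)}\le1-\lambda r\mu/11+8\lambda^2r^2\mu
 \le e^{-\lambda\rho\mu/20}.
\]
The contraction multiplies each term of $J$ by at most $e^{3\lambda\eta B}$.
Hence
\[
 \E J(H^+)\le J\,e^{\lambda\rho(3\gamma B-\mu/20)} .
\]
If $\mu>T^{-1/4}$, the right side is at most $J$. If $\mu\le T^{-1/4}$, then
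$J\le2kT^{-\lambda/4}$ and the right side is at most $J(1+\gamma B)$. Finally,
$\mu>1/2$ implies $J\ge(\mu/(1-\mu))^\lambda>1$. Therefore
\[
 \Pb(\mu_\sigma>1/2\mid E)\le\E[J(H_\sigma)\mid E]
 \le2kT^{-\lambda/4}(1+n\gamma B)\longrightarrow0 .
\]

\emph{Arm 2 does not rise.} Define the linear function
\[
 v(H)=\frac1r\Big(\frac{\log k}8\,H(2)-k^{-1/4}H(1)\Big),
\]
and let $W=v(\xi)$. By \eqref{eq:trap},
$\E W\le\pi_2\log k-k^{-1/4}\mu/10$. If $A=2$, then $|W|\le\frac18\log k+1$. If
$A\ne2$, then $|W|\le\pi_2\log k+k^{-1/4}(1-\pi_A)\le1$. It follows that
\[
 \E[e^W-1-W]\le ek^{1/8}\pi_2+2\pi_2^2\log^2k+4k^{-1/2}\mu
 =O(k^{-1/2})\,\mu .
\]
So $\E e^W\le1$ for large $k$. Since $e^{(1-\eta)x}\le e^x+\eta$, we obtain
$\E e^{v(H^+)}\le e^{v(H)}+\gamma$. On $E$ we have $v(H_{t_0})\le0$, and hence
$\E[e^{v(H_\sigma)}\mid E]\le1+n\gamma$.

Suppose that $E$ holds and $H_\sigma(2)>\frac14\log k$. Then $\sigma>t_0$, so
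$h_\sigma\le B+1$, and
\[
 v(H_\sigma)\ge\frac1r\Big(\frac{\log^2k}{32}-k^{-1/4}(B+1)\Big)
 \ge\frac{\log^2k}{70}\ge\frac{\beta^2}{70}\log T .
\]
Given $E$, this has probability at most $(1+n\gamma)T^{-\beta^2/70}$, which
tends to $0$.

\emph{Conclusion.} With Lemma~\ref{lem:height} we get
$\Pb(\sigma=t_0+n)\ge1/(4k)-T^{-2}\ge1/(5k)$. Each round in $[t_0,\sigma)$
costs at least $1/8$. So $\Rcal_T\ge n/(40k)\ge T^{1/2+c}$.\qed

\medskip\noindent\textbf{Proof of item 2.}
The iterates are now deterministic. We may assume that $\Rcal_T\le T/\log^2T$
on the instance without change. There $h_t\ge0$ at all rounds, $h_t\ge1$ on at
least half of them, and \eqref{eq:bias} holds. Hence $\gamma\le2/\log^2T$.
Choose $t_0\le T/2$ with $\mu_{t_0}\le8/\log^2T$, and let the change occur at
$t_0$.

The arms $3,\dots,k$ always have equal preferences. Let $d=H(1)-H(3)$ and
$z=H(2)-H(3)$, so that $\mu/(1-\mu)=(k-2+e^z)e^{-d}$. Up to time $t_0$ we have
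$z=0$ and $d\ge0$. In a round with $z\le1$ and $d\ge0$, the quantity $d$
increases by at most $\mu\le\min\{1,(k+1)e^{-d}\}$. As long as all previous
rounds are of this kind,
\[
 d\le2\log T+1+(k+1)/T\le3\log T .
\]
We prove by induction that, for $t_0\le t\le T$,
\begin{equation}\label{eq:invariant}
 d\ge\log(3k),\qquad z\le50\,d/k .
\end{equation}
This holds at $t_0$. If it holds up to time $t$, then $d\le3\log T$ and $z\le1$
up to time $t$. At time $t$ we thus have $\mu\le1/2$ and
$\pi_2+\pi_3\le(e+1)\mu/(k-2)\le5\mu/k$. By \eqref{eq:after},
\[
 z^+\le(1-\eta)z+5\rho\mu/k,\qquad d^+\ge(1-\eta)d+\rho\mu/10 .
\]
This preserves the second inequality in \eqref{eq:invariant}. For the first,
note that $\gamma d\le6/\log T\le1/100$. If $d\le\log(3k)+1$, then
$\mu\ge1/10$, so $d^+\ge d$. Otherwise $d^+\ge d-1\ge\log(3k)$.

Hence $\mu\le1/2$ from $t_0$ to $T$, and $\Rcal_T\ge T/16$.\qed

\subsection{Proofs of Propositions~\ref{prop:none} and~\ref{prop:heavy}}
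\label{app:compare}

\noindent\textbf{Proposition~\ref{prop:none}.}
Let $t_0=\lfloor T/2\rfloor$, $\rho=\rho_{t_0}$ and $d=H(1)-H(2)$. Before
$t_0$, a pull of arm 2 leaves $d$ unchanged and a pull of arm 1 adds
$2\rho_t/(1+e^d)$ to it. So $d\ge0$, and each pull of arm 1 increases $e^d$ by
at least $\rho$. The number of these pulls has mean at least $t_0/2$ and is at
most $t_0$. It is therefore at least $t_0/4$ with probability at least $1/3$,
and then $e^{d_{t_0}}\ge\rho t_0/4$.

From $t_0$ on, $d$ changes only when arm 2 is pulled, and then it decreases by
at most $2\rho$. On the event above, while $d\ge d_{t_0}-1$, its mean decrease
per round is at most $2\rho e^{1-d_{t_0}}\le8e/t_0$. By Markov's inequality,
with conditional probability at least $1/2$ we have $d\ge d_{t_0}-1\ge-1$ for
$\lfloor t_0/50\rfloor$ rounds. Each of these rounds costs at least $1/(1+e)$.
\qed

\medskip\noindent\textbf{Proposition~\ref{prop:heavy}.}
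For item 1, apply \eqref{eq:forget} with $s=\lceil t/2\rceil$ and $t$ large. We
have $\sum_{u=s}^{t-1}\rho_u\gamma_u\ge c\log^3t$ and $L\le\log t$. Hence
$\E\mu_t\le2e^{-c\log^2t}+Ct^{1/p-1}\log^6t$, and we sum over $t$.

In item 2 the constants may depend on the instance and on the two sequences.
Let arm 1 be the best and let $d=H(2)-H(1)$. With probability at least
$c/\log^\nu T$, the first round pulls arm 2 and yields a reward above
$3\log T/\rho_0$. Then $d_1\ge3\log T$. While $d\ge2\log T$,
\[
 \E|d^+-d|=2\rho_t\,\E\big[|Y|(1-\pi_A)\big]
 \le C(1+d)e^{-d}\le CT^{-2}\log T .
\]
By Markov's inequality, the conditional probability that $d$ falls below
$2\log T$ before time $T$ is at most $C/T$. If it does not, every round costs
at least half the gap.\qed

\subsection{Proof of Proposition~\ref{prop:mdp}}\label{app:mdp}

Draw an action for every state at the start of each episode. A state $x$ is
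visited at most once, and its visit is independent of the action drawn for it.
Hence $x$ is a bandit as in Section~\ref{sec:model} and satisfies
Hyp-$\infty$. Its means are $q_t(a)=d_t(x)Q^{\pi_t}(x,a)$, where
$d_t(x)\ge d_0$ is the probability of the visit.

Let $\mu_t(x)$ be the probability of a suboptimal action at $x$. The regret of
an episode is at most $\sum_x\mu_t(x)$. Put $\kappa=\Delta/(2n)$. If
$\mu_t\le\kappa$ at all states in the layers after $x$, then
$Q^*-\Delta/2\le Q^{\pi_t}\le Q^*$ at $x$. In that case the optimal action
leads at $x$ with gap $d_0\Delta/2$. We use the notation of
Appendix~\ref{app:forget} with this gap. We may assume $\gamma\le e^{-C_0k}$,
since otherwise $T\le C\sqrt{ST}$.

Let $W=\lceil8L^2/\eta\rceil$. Fix an episode $t$ that comes at least $nW$
episodes after the start of its phase. Let $E_i$ be the event that
$\mu_u(x)\le\kappa$ for all $x$ in layer $i$ and all $u\in[t-(i-1)W,t]$. For
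$x$ in layer $i$, put $s=t-iW$ and, for $s\le u\le t$,
\[
 \Psi_u=\Psi(H_u(x))\,
 \one_{\{\text{the optimal action leads at $x$ throughout }[s,u)\}} .
\]
The inequality \eqref{eq:Psi} holds whenever the optimal action leads at round
$u$, which is an $\Fcal_u$-measurable event. It therefore holds for $\Psi_u$,
with $\E z_u\le C\gamma L^2$. Iterating gives $\E\Psi_u\le C\gamma L^3$ for
$u\in[s+W,t]$. Stopping at the first such $u$ with $\Psi_u>\kappa$ gives
\[
 \kappa\,\Pb\Big(\max_{s+W\le u\le t}\Psi_u>\kappa\Big)
 \le C\gamma L^3+nW\cdot C\eta\gamma L^2\le C\gamma L^4 .
\]
On $\bigcap_{l>i}E_l$ the indicator equals $1$, so that $\Psi_u\ge\mu_u(x)$.
Hence $\Pb(E_i^c\cap\bigcap_{l>i}E_l)\le C\gamma L^4$. Summing over $i$, all
the events $E_i$ hold outside an event of probability at most $C\gamma L^4$. It
follows that $\E\mu_t(x)\le\E\Psi_t+C\gamma L^4\le C\gamma L^4$ for every state
$x$. The total regret is at most
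\[
 SnW+CT\gamma L^4\le C\sqrt{ST}\log^4(eT/S).
\]
This proves the proposition.\qed

\end{document}
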